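# Large Stepsize Gradient Descent for Wide Networks: Instability Improves Sample Efficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

We study full-batch *gradient descent* (GD) with a constant stepsize $\eta$ and the logistic loss, for a two-layer network of width $m$ in the *neural tangent kernel* scaling. We prove that the stepsize alone decides whether the network learns features, and that it changes the polynomial order of the sample complexity. On a family of problems that includes XOR in dimension $d$, the stepsize $\eta=\sqrt m/\mathrm{polylog}(m)$ gives vanishing test error from $\tilde O(d)$ samples, after a polylogarithmic number of unstable steps. Every stepsize for which the loss is monotone, and more generally every $\eta\le\sqrt m/\mathrm{poly}(d)$, has test error at least $1/5$ with up to $d^2/\mathrm{polylog}(m)$ samples. Both conclusions hold for the same network, initialization and training set, and they persist for $\exp(m^{1/4})$ steps. The mechanism is an oscillation of the predictions, which keeps the gradient from vanishing until the features have formed.

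## 1 Introduction

Constant-stepsize *gradient descent* (GD) minimizes a training loss $L$ by iterating

$$\theta_{t+1}:=\theta_t-\eta\nabla L(\theta_t),\qquad t=0,1,\dots \tag{GD}$$

Neural networks are often trained with a stepsize so large that $L(\theta_t)$ is not monotone. This regime is called the *edge of stability* (EoS) (Cohen et al., 2021).

Wu, Bartlett, Telgarsky and Yu (2024) proved that an EoS phase speeds up the minimization of the logistic loss. They also treated two-layer networks of width $m$ at least of order $\eta^2$, which stay in the *neural tangent kernel* (NTK) regime (Jacot et al., 2018). They left open what feature learning a large stepsize causes outside that regime.

This question matters because large stepsizes are valued for test performance as well as speed. Slow optimization can be repaired by training for longer, but a shortage of data cannot. We therefore fix the network, the initialization and the data, allow an exponential number of steps, and ask whether the value of $\eta$ can change the number of samples that GD needs.

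We work with

$$L(\theta):=\frac1n\sum_{i=1}^n\ln\big(1+e^{-y_if(x_i;\theta)}\big),\qquad f(x;\theta):=b+\frac1{\sqrt m}\sum_{j=1}^m a_j\,\phi\big(x^\top w^{(j)}\big). \tag{1}$$

The signs $a_j$ are fixed and $\theta=(b,w^{(1)},\dots,w^{(m)})$ is trained. The label depends on a few coordinates of $x$, and $d$ other coordinates are noise. The main example is XOR. For $\eta$ slightly below $\sqrt m$, Theorem 1 describes the trajectory as follows.

1. **The EoS phase.** The network gives all training inputs the same label, and this label flips at every step. Training accuracy stays at chance while the weights on the relevant coordinates grow geometrically.
2. **Phase transition.** After $\Theta(\sqrt m\ln(d)/\eta)$ steps, a single step takes the loss from above $m^{1/3}$ to below $\exp(-m^{1/3})$.
3. **The stable phase.** For exponentially many further steps, the loss is monotone and the test error is superpolynomially small.

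Consequently $\tilde O(d)$ samples suffice with a large stepsize (Corollary 2). If the loss is monotone, GD fails even with nearly $d^2$ samples (Theorem 3). In this setting, **instability is necessary for sample efficiency**.

**Implications and limitations.** Up to factors polynomial in $d$ and $\ln m$, our results place the onset of feature learning at $\eta=\sqrt m$. This is where the width condition of Wu et al. (2024) ends. The proofs use a smooth activation, a trained output bias, a paired initialization, balanced classes and a symmetry of each class. They do not cover ReLU or general multi-index targets. We have not optimized the exponents.

### 1.1 Related Works

**Large stepsizes and optimization.** For separable logistic regression, the transition time bound of Wu et al. (2024) has been sharpened by Crawshaw and Liu (2026), Gong and Li (2026), and Wen et al. (2026). Cai et al. (2024) prove fast optimization for two-layer networks on linearly separable data. These works do not give a gap in sample complexity. Tyurin (2025) observes that GD with a very large stepsize behaves like a batch perceptron, and we use the same saturation of the loss.

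**Large stepsizes and generalization.** The closest works are those of Lu et al. (2024) and Haas et al. (2025). Lu et al. introduce the idea that oscillation drives feature learning. They assume that stochastic GD (SGD) with the squared loss oscillates, and show that a convolutional network then learns weak features in a patch model. Haas et al. show that, under cross-entropy, the logits can diverge with the width while the features move by a constant amount. Their theory concerns a fixed number of steps and does not bound the test error.

Other benefits of large stepsizes are known with injected noise (Li et al., 2019), in a reduced model of threshold neurons (Ahn et al., 2023), and in diagonal linear networks (Even et al., 2023). To our knowledge, no earlier result shows that a constant stepsize alone changes the polynomial order of the sample complexity of deterministic GD on a fully connected network.

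**Learning beyond the kernel regime.** Wei et al. (2019) show that the ReLU NTK needs $\Omega(d^2)$ samples for a version of XOR. Our lower bound follows their strategy of reducing a kernel predictor to a polynomial in the noise. Glasgow (2024) learns XOR from $\tilde O(d)$ samples by online SGD from a small initialization. Ba et al. (2022) and Damian et al. (2022) take one large step and then refit the output layer. Kovačević et al. (2026) analyze full-batch GD for single-index models. Here the initialization is in the lazy regime (Chizat et al., 2019), and there are no training stages, fresh samples or regularization.

## 2 GD for Wide Two-Layer Networks

We first specify the data and the network.

**Assumption 1 (Symmetric classes with noise coordinates).** The samples $(x_i,y_i)_{i=1}^n$ are independent copies of $(x,y)$, where $x=(\xi,z)\in\mathbb R^k\times\{\pm1\}^d$ and:

- **A.** The label $y$ is uniform on $\{\pm1\}$. The noise $z$ is uniform and independent of $(\xi,y)$.
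- **B.** There are vectors $\xi_+,\xi_-$ and a compact group $\Gamma$ of orthogonal matrices, containing $-I$, such that $\xi$ is uniform on the orbit $\Gamma\xi_c$ given $y=c$.
- **C.** The matrix $A:=\mathbb E[y\,\xi\xi^\top]$ is nonzero.

XOR on the uniform hypercube is the case $\Gamma=\{\pm I\}$, $\xi_+=(1,1)$, $\xi_-=(1,-1)$. Two concentric spheres, and two spheres in orthogonal subspaces, are also covered.

**Assumption 2 (Network).**

- **A.** The first four derivatives of $\phi$ are continuous and bounded. With $\mu:=\mathbb E_{Z\sim\mathcal N(0,1)}\phi''(Z)$, we have $0<|\mu|\,\|\phi'\|_\infty<1$.
- **B.** The width $m$ is even. For $j\le m/2$, we have $a_j=-a_{j+m/2}=1$ and $w_0^{(j)}=w_0^{(j+m/2)}\sim\mathcal N(0,I/d)$. These $m/2$ vectors, the bias $b_0\sim\mathcal N(0,1)$ and the data are independent.

Softplus, GELU and SiLU satisfy part A. Part B is the paired initialization of Chizat et al. (2019).

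We split a neuron as $w=(p,u)\in\mathbb R^k\times\mathbb R^d$ and call $p$ its *signal part* and $u$ its *noise part*. Set

$$\mathrm{err}(\theta):=\Pr\big(yf(x;\theta)\le0\big),\qquad T_{\max}:=\exp(m^{1/4}).$$

All constants, including those in $O(\cdot)$, $\Theta(\cdot)$ and $\lesssim$, depend only on $\phi$ and the law of $(\xi,y)$. We assume throughout that $d$ exceeds such a constant.

**Theorem 1 (Feature learning with a large stepsize).** *Run (GD) on (1) under Assumptions 1 and 2, and put $\alpha:=\eta/\sqrt m$. Suppose that*

$$m\ge\max\{d^3,n\},\qquad d^{-1/6}\le\alpha\le(\ln m)^{-24},\qquad n\ge d/\alpha^6 .$$

*With probability $1-O(\alpha^{1/4})$, there is a step $\tau$ with the following properties.*

- **The EoS phase.** *For $1\le t<\tau$, all $f(x_i;\theta_t)$ have the same sign, this sign alternates with $t$, and $L(\theta_t)\ge m^{1/3}$.*
- **The stable phase.** *For $\tau\le t\le T_{\max}$, the loss is non-increasing and*
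$$L(\theta_t)\le\exp(-m^{1/3}),\qquad \mathrm{err}(\theta_t)\le\exp(-1/\alpha).$$
- **Phase transition time.** *We have $\tau=\Theta(\ln(d)/\alpha)$.*
- **Feature learning.** *Every neuron starts with $\|p\|\le\ln(m)/\sqrt d$. At step $\tau$, at least $m/8$ neurons have $\|p\|\ge\alpha$.*

The proof is in Appendix A.

**Benefits of large stepsizes.** Substituting $\alpha=(\ln m)^{-24}$ gives a nearly linear sample size at any polynomial width.

**Corollary 2 (Nearly linear sample complexity).** *Under Assumptions 1 and 2, let $m\ge d^3$, $d\ln^{144}m\le n\le d^2$ and $\eta=\sqrt m/\ln^{24}m$. With probability $1-O(\ln^{-6}m)$, there is $\tau=O(\ln^{25}m)$ such that*

$$\mathrm{err}(\theta_t)\le\exp(-\ln^{24}m)\qquad\text{for all }\tau\le t\le T_{\max}.$$

Smaller stepsizes cannot reproduce this by running for longer. The next theorem, proved in Appendix B, shows that they fit the training set and fail on new data.

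**Theorem 3 (Lower bound for smaller stepsizes).** *Under Assumptions 1 and 2, let $m\ge d^{20}$ and $d\ln^6m\le n\le d^2/\ln^6m$. With probability $1-O(1/\ln m)$, the following hold simultaneously for all $\eta>0$.*

- **Monotone stepsizes are small.** *If $L(\theta_1)\le L(\theta_0)$, then $\eta=O(\ln^2m)$. In particular, $\eta\le\sqrt m/d^6$.*
- **Test error.** *If $\eta\le\sqrt m/d^6$, then $\mathrm{err}(\theta_t)\ge1/5$ for all $t\le T_{\max}$.*
- **Training error.** *If $1/m\le\eta\le\sqrt m/d^6$, then some $\theta_t$ with $t<m^2$ classifies every training sample correctly.*

For $m\ge d^{20}$ and $d\ln^{144}m\le n\le d^2/\ln^6m$, both results apply to the same sample and initialization. Table 1 compares them.

| stepsize | test error, up to step $T_{\max}$ |
|---|---|
| any $\eta$ with a monotone loss | always at least $1/5$ |
| any $\eta\le\sqrt m/d^6$ | always at least $1/5$ |
| $\eta=\sqrt m/\ln^{24}m$ | at most $\exp(-\ln^{24}m)$ after $O(\ln^{25}m)$ steps |

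*Table 1: The effect of the stepsize, with everything else fixed.*

**A proof technique.** Let $g_{i,t}:=1/(1+e^{y_if(x_i;\theta_t)})$. Then (GD) reads

$$b_{t+1}=b_t+\frac\eta n\sum_iy_ig_{i,t},\qquad w^{(j)}_{t+1}=w^{(j)}_t+\frac{\alpha a_j}n\sum_iy_ig_{i,t}\,\phi'\big(x_i^\top w_t^{(j)}\big)x_i. \tag{2}$$

If all outputs are very negative, then $g_{i,t}\approx\mathbf 1\{y_i=1\}$, and the bias rises by about $\eta/2$. If this makes all outputs very positive, the next step undoes it. Each sample receives total weight one over the two steps. So the hidden layer approximately ascends the correlation $\frac1n\sum_iy_if(x_i)$, whose gradient does not vanish when samples are memorized. To first order,

$$p_{t+2}\approx(I+\alpha a\mu A)\,p_t .$$

This power iteration runs until the gap between the classes is comparable to the amplitude of the oscillation.

The main difficulty is to control how the oscillation ends. By symmetry, the idealized output takes one value on each class. We show that these values are monotone functions of the initial bias, with a quantitative slope. For most $b_0$ they therefore *jump over* the narrow range in which samples of one class could receive different predictions. GD passes in one step from a constant prediction to a correct one, and at no step does it single out individual samples to fit.

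## 3 Conclusion

For a wide network in the NTK scaling, a large constant stepsize lowers the sample complexity of XOR-type problems from nearly $d^2$ to nearly $d$. No stepsize with a monotone loss does so. It remains open to find the exact tradeoff for $\sqrt m/d^6<\eta<\sqrt m/d^{1/6}$, and to decide whether the stepsize alone can produce a gap larger than quadratic.

## Appendix A. Proof of Theorem 1

Norms are Euclidean or operator norms, and $o(\cdot)$ refers to $d\to\infty$. Define

$$\iota:=\ln m,\quad \varepsilon:=\alpha^{1/3},\quad \zeta:=\iota\alpha^3,\quad \delta:=\alpha^{7/3},\quad \lambda:=|\mu|\,\|A\|,$$

$$\rho_t:=(1+\alpha\lambda)^{t/2}/\sqrt d,\qquad r_t:=\iota\rho_t,\qquad T:=\min\{t:\rho_t^2\ge\alpha\iota\}.$$

The hypotheses give $\alpha=o(1)$ and

$$\iota\le\alpha^{-1/24},\quad \frac1d\le\alpha^6,\quad \iota\sqrt{\frac dn}\le\zeta,\quad \alpha T\lesssim\ln d\le\iota,\quad r_T^2\lesssim\alpha\iota^3,\quad \alpha\sum_{s\le t}r_s^l\lesssim r_t^l\ \ (l=1,2). \tag{3}$$

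In particular, $r_T=o(\varepsilon)$ and $\varepsilon\iota^2=o(1)$. We use these facts without further comment. An event has *overwhelming probability* if it fails with probability $e^{-\Omega(\iota^2)}$. This property survives a union bound over $\mathrm{poly}(m)$ events.

Negating $y$, $b$ and all $a_j$ preserves the problem, so we may condition on $b_0>0$. Then $\omega:=\tanh(b_0/2)$ has a bounded density on $(0,1)$.

Appendices A.1 and A.2 analyze an idealized dynamics with prescribed sample weights. Appendix A.3 passes to finite $n$ and $m$. Appendix A.4 shows that GD follows this dynamics.

### A.1 The Alternating Dynamics

Define the class weights

$$(g_0^+,g_0^-):=\Big(\frac{1-\omega}2,\frac{1+\omega}2\Big),\qquad (g_t^+,g_t^-):=\begin{cases}(1,0)&t\text{ odd},\\(0,1)&t\ge2\text{ even}.\end{cases}$$

Since $f(\cdot;\theta_0)\equiv b_0$, we have $g_{i,0}=g_0^{y_i}$ exactly. Let $\sigma_t:=\sum_{s<t}(g_s^+-g_s^-)$. It equals $-\omega$ for odd $t$ and $1-\omega$ for even $t\ge2$.

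For $c\in\{\pm1\}$, let $n_c$ be the number of samples with label $c$, and set

$$\Phi_c(w):=\mathbb E\big[\mathbf 1\{y=c\}\phi(x^\top w)\big],\qquad \hat\Phi_c(w):=\frac1n\sum_{i:y_i=c}\phi(x_i^\top w),\qquad \Psi(u):=\tfrac12\mathbb E\phi(z^\top u).$$

Note that $\Phi_c(0,u)=\Psi(u)$. For a neuron with sign $a$ and initial value $w_0$, consider

$$w_{t+1}=w_t+\alpha a\big(g_t^+\nabla F_+(w_t)-g_t^-\nabla F_-(w_t)\big). \tag{4}$$

Write $\bar w_t=(\bar p_t,\bar u_t)$ for the solution with $F_c=\Phi_c$, and $\hat w_t=(\hat p_t,\hat u_t)$ for the solution with $F_c=\hat\Phi_c$.

The first four derivatives of $\Phi_c$ have norm $O(1)$, because $\mathbb E(v^\top x)^4\lesssim1$ for unit $v$. Also $\Phi_c$ is even in $p$, because $-I\in\Gamma$. Hence

$$\|\nabla_p\Phi_c\|+\|\nabla_p\nabla_u\Phi_c\|\lesssim\|p\|,\qquad |\Phi_c-\Psi(u)|+\|\nabla_u\Phi_c-\nabla\Psi(u)\|\lesssim\|p\|^2. \tag{5}$$

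Call $w_0$ *typical* if $\|p_0\|$, $\|u_0\|_\infty$ and $|\|u_0\|-1|$ are all at most $\iota/\sqrt d$. This has overwhelming probability. For typical $w_0$, the Berry–Esseen bound in Wasserstein distance gives

$$\mathbb E\phi''(z^\top u_0)=\mu+O(\iota/\sqrt d).$$

Let $\mathcal R:=\{(p,u):\|p\|\le\varepsilon,\ \|u-u_0\|\le\varepsilon\}$ and $\Sigma_c:=\mathbb E[\mathbf 1\{y=c\}\xi\xi^\top]$, so that $A=\Sigma_+-\Sigma_-$. On $\mathcal R$,

$$\nabla_p^2\Phi_c=\mu\Sigma_c+O(\varepsilon),\qquad \nabla_u^2\Phi_c=\nabla^2\Psi(u_0)+O(\varepsilon). \tag{6}$$

The first lemma shows that curvature shared by the two classes cancels.

**Lemma 4 (Alternating products).** *Let $\|J_\pm\|\lesssim1$ and $P_t=I+\alpha a(g_t^+J_+-g_t^-J_-)+O(\alpha\varepsilon)$. Put $M:=I+\alpha a(J_+-J_-)$. For $0\le s\le t\le T$,*

$$\big\|P_{t-1}\cdots P_s-M^{\lfloor(t-s)/2\rfloor}\big\|\lesssim\varepsilon\iota\,\big(1+\alpha\|J_+-J_-\|\big)^{(t-s)/2}.$$

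*Proof.* For $l\ge1$ we have $P_{l+1}P_l=M+O(\alpha\varepsilon)$. A product of $h\le T$ such pairs differs from $M^h$ by at most

$$(1+\alpha\|J_+-J_-\|)^h\big((1+O(\alpha\varepsilon))^h-1\big),$$

and the last factor is $O(\varepsilon\iota)$. At most two factors are left unpaired. These factors and $M$ are all $I+O(\alpha)$, so they add a relative error of $O(\alpha)$. ∎

By (6), products of signal blocks have norm $O(r_t/r_s)$, and products of noise blocks equal $I+O(\varepsilon\iota)$. We now locate the population trajectory.

**Lemma 5 (Population trajectory).** *Let $w_0$ be typical, $\omega\in[0,1]$ and $1\le t\le T$. Then $\bar w_t\in\mathcal R$, and*

$$\big\|\bar p_t-(I+\alpha a\mu A)^{\lfloor t/2\rfloor}p_0\big\|\lesssim\varepsilon\iota\sqrt d\,\rho_t\|p_0\|,\qquad \|\bar p_t\|\lesssim r_t,\qquad \|\bar u_t-u_0\|\lesssim\alpha\iota^3, \tag{7}$$

$$\bar u_t=u_0+\alpha a\sigma_t\nabla\Psi(u_0)-\alpha^2\Big\lfloor\frac{t-1}2\Big\rfloor\nabla^2\Psi(u_0)\nabla\Psi(u_0)+O(\alpha^2\iota^4+r_t^2). \tag{8}$$

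*Proof.* Assume inductively that $\bar w_s\in\mathcal R$ for $s<t$. We have $\nabla_p\Phi_c(p,u)=\big(\int_0^1\nabla_p^2\Phi_c(hp,u)\,dh\big)p$. So (6) and Lemma 4 give the first two bounds in (7).

By (5), step $s$ adds $\alpha a(g_s^+-g_s^-)\nabla\Psi(\bar u_s)+O(\alpha r_s^2)$ to $\bar u_s$. For $s\ge1$, consecutive steps have opposite signs, and Taylor's theorem gives

$$\bar u_{s+2}-\bar u_s=-\alpha^2\nabla^2\Psi(\bar u_s)\nabla\Psi(\bar u_s)+O(\alpha^3+\alpha r_s^2). \tag{9}$$

Summing over odd $s$ and adding the unpaired steps gives $\|\bar u_t-u_0\|\lesssim\alpha+\alpha^2T+r_t^2\lesssim\alpha\iota^3$. Hence $\bar w_t\in\mathcal R$, which closes the induction.

Finally, replace $\bar u_s$ by $u_0$ on the right of (9) and in the unpaired steps. The total error is $O((\alpha^2T+\alpha)\alpha\iota^3)=O(\alpha^2\iota^4)$. This gives (8). ∎

The trajectory is unstable in the signal directions. It becomes stable once signal errors are measured relative to $r_t$.

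**Lemma 6 (Relative stability).** *Let $w_0$ be typical, $t\le T$ and $\Delta_0=0$. Suppose that $\Delta_s=(\Delta_s^p,\Delta_s^u)$ satisfies*

$$\Delta_{s+1}=\big(I+\alpha a(g_s^+H_s^+-g_s^-H_s^-)\big)\Delta_s+(r_se_s,\,e_s'),\qquad s<t,$$

*where $H_s^c$ is an average of $\nabla^2\Phi_c$ over points of $\mathcal R$ with $\|p\|\lesssim r_s$. With $S:=\sum_{s<t}(\|e_s\|+\|e_s'\|)$,*

$$\|\Delta_t^p\|\lesssim\iota Sr_t,\qquad \Big\|\Delta_t^u-\sum_{s<t}e_s'\Big\|\lesssim\varepsilon\iota S.$$

*Proof.* Put $U:=\max_{s\le t}\|\Delta_s^u\|$ and $V:=\max_{s\le t}\|\Delta_s^p\|/r_s$. By (5), the off-diagonal blocks of $H_s^c$ are $O(r_s)$. Treat them as forcing terms and unroll each diagonal block with Lemma 4. For all $t'\le t$, this gives

$$V\lesssim S+\alpha TU\lesssim S+\iota U,\qquad \Big\|\Delta_{t'}^u-\sum_{s<t'}e_s'\Big\|\lesssim\varepsilon\iota S+\alpha\sum_{s<t'}r_s^2V\lesssim\varepsilon\iota S+r_T^2V.$$

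Since $\iota r_T^2=o(1)$, we get $U\lesssim S$ and then $V\lesssim\iota S$. The second claim follows from $r_T^2\le\varepsilon$. ∎

### A.2 The Phase Transition

Let $\mathbb E_0$ denote expectation over a uniform sign $a$ and $w_0\sim\mathcal N(0,I/d)$. The map $w_0\mapsto\bar w_t$ commutes with the action of $\Gamma$ on $p$ and with sign changes of the coordinates of $u$. These transformations preserve the law of $w_0$ and act transitively on each class. Therefore

$$\mathbb E_0\big[a\phi(x^\top\bar w_t)\big]=2\,\mathbb E_0\big[a\Phi_c(\bar w_t)\big]\qquad\text{for every }x\text{ in class }c. \tag{10}$$

The idealized output on class $c$, divided by $\sqrt m$, is thus

$$Y_t^c:=\frac{\alpha\sigma_t}2+2\,\mathbb E_0\big[a\Phi_c(\bar w_t)\big].$$

This is a deterministic function of $\omega$.

**Lemma 7 (Population outputs).** *There is $\kappa\ge1/2$ such that, for all $\omega\in[0,1]$, $c\in\{\pm1\}$ and $1\le t\le T$:*

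- **(a)** $|Y_t^c-\kappa\alpha\sigma_t|\lesssim r_t^2+\alpha^2\iota^6$.
- **(b)** $Y_t^+-Y_t^-\ge\lambda\rho_t^2/4-O(1/d)$.
- **(c)** *$|Y_t^c-Y_{t-1}^c|\lesssim\alpha$ if $t\ge2$, and $|Y_t^c-Y_{t-2}^c|\lesssim\alpha^2\iota^3$ if $t\ge3$.*
- **(d)** $\partial_\omega Y_t^c\le-\alpha/4$.

*Proof.* For every $w_0$, we have $\|\bar w_t-w_0\|\lesssim\iota$ and $\|\partial_\omega\bar w_t\|\le(1+O(\alpha))^T\le m^{O(1)}$. So atypical $w_0$ contribute $e^{-\Omega(\iota^2)}$ to $Y_t^c$ and to its derivative. This is negligible, and we restrict attention to typical $w_0$.

(a) By (5) and (7),

$$\Phi_c(\bar w_t)=\Psi(u_0)+\langle\nabla\Psi(u_0),\bar u_t-u_0\rangle+O(r_t^2+\alpha^2\iota^6).$$

Insert (8), multiply by $a$ and average. The terms that did not depend on $a$ vanish. This proves (a) with $\kappa=\frac12+2\mathbb E_0\|\nabla\Psi(u_0)\|^2$.

(b) By (6) and Taylor's theorem, $2(\Phi_+-\Phi_-)(\bar w_t)=\bar p_t^\top(\mu A+O(\varepsilon))\bar p_t$. Let $\lambda_1,\dots,\lambda_k$ be the eigenvalues of $\mu A$, and let $h=2\lfloor t/2\rfloor$. By (7),

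$$Y_t^+-Y_t^-=\frac1{2d}\sum_{l=1}^k\lambda_l\big[(1+\alpha\lambda_l)^h-(1-\alpha\lambda_l)^h\big]+O(\varepsilon\iota\rho_t^2).$$

Every summand is nonnegative. One with $|\lambda_l|=\lambda$ contributes at least $\frac\lambda2\big(\rho_t^2/(1+\alpha\lambda)-1/d\big)$. This proves (b).

(c) One step moves $\bar w$ by $O(\alpha)$, which gives the first bound. Over two steps, $\sigma_t$ is unchanged, $\bar u$ moves by $O(\alpha^2+\alpha r_t^2)$ by (9), and $\bar p$ moves by $O(\alpha r_t)$. By (5), $\Phi_c$ changes by $O(\alpha^2+\alpha r_t^2)=O(\alpha^2\iota^3)$.

(d) The derivative $\Delta_s=\partial_\omega\bar w_s$ satisfies the recursion of Lemma 6. The only forcing is at $s=0$, and it equals $-\frac{\alpha a}2(\nabla\Phi_++\nabla\Phi_-)(w_0)$. So $S\lesssim\alpha$, and

$$\|\partial_\omega\bar p_t\|\lesssim\alpha\iota r_t,\qquad \partial_\omega\bar u_t=-\alpha a\nabla\Psi(u_0)+O(\alpha\varepsilon\iota).$$

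With (5) and (7), this gives

$$a\,\partial_\omega\Phi_c(\bar w_t)=-\alpha\|\nabla\Psi(u_0)\|^2+O(\alpha\varepsilon\iota)\le o(\alpha).$$

Since $\partial_\omega\sigma_t=-1$, claim (d) follows. ∎

The next lemma shows that the alternation ends abruptly, and that it ends at a correct classifier.

**Lemma 8 (The first crossing).** *With probability $1-O(\alpha^{1/4})$ over $b_0$, we have $b_0\le\iota$, and there is $\tau\le T$ with $\rho_\tau^2\gtrsim\alpha^{4/3}$ such that, for both $c$,*

$$(-1)^tY_t^c\ge3\delta\quad(1\le t<\tau),\qquad c\,Y_\tau^c\ge3\delta.$$

*Proof.* By Lemma 7(d), each set $\{\omega:|Y_t^c|<3\delta\}$ has length at most $24\delta/\alpha$. The union over $c$ and $t\le T$ has length $O(\iota\alpha^{1/3})=O(\alpha^{1/4})$. Discard this union, and also discard all $\omega$ with $\min\{\omega,1-\omega\}<\alpha^{1/4}$. The remaining values have $b_0\le\iota$, and it suffices to determine the signs.

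Let $\tau$ be the first $t\ge1$ such that $(-1)^tY_t^c<0$ for some $c$. Suppose $\tau>T$, and take the odd $t\in\{T-2,T-1\}$. Then $Y_t^+<0<Y_{t+1}^-$, so Lemma 7(c) gives $Y_t^+-Y_t^-\lesssim\alpha$. But Lemma 7(b) gives $Y_t^+-Y_t^-\gtrsim\alpha\iota$. This contradiction shows that $\tau\le T$.

We have $(-1)^\tau\sigma_\tau\ge\alpha^{1/4}$ and $\alpha^2\iota^6\le\alpha^{7/4}$. So Lemma 7(a) forces $r_\tau^2\gtrsim\alpha^{5/4}$, and hence $\rho_\tau^2\gtrsim\alpha^{4/3}$. In particular $\tau\ge3$, and Lemma 7(b) gives

$$Y_\tau^+-Y_\tau^-\gtrsim\alpha^{4/3}.$$

If $\tau$ is odd, one of the two values is positive, so $Y_\tau^+>0$. Since $Y_{\tau-2}^+<0$, Lemma 7(c) gives $Y_\tau^+\lesssim\alpha^2\iota^3=o(\alpha^{4/3})$. Therefore $Y_\tau^-<0$. If $\tau$ is even, the same argument gives $-o(\alpha^{4/3})\le Y_\tau^-<0$, and therefore $Y_\tau^+>0$. ∎

### A.3 Finite Sample and Finite Width

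Throughout this part, $b_0\in(0,\iota]$ is fixed. We begin with a standard uniform bound.

**Lemma 9 (Uniform concentration).** *With overwhelming probability, for both $c$ and all $\|w\|\le2$,*

$$|n_c/n-1/2|\le\zeta,\qquad \|\nabla\hat\Phi_c(w)-\nabla\Phi_c(w)\|\le\zeta,\qquad \|\nabla^2\hat\Phi_c(w)-\nabla^2\Phi_c(w)\|\le\zeta.$$

*Proof.* Fix $w$ and a unit vector $v$. The variables $\mathbf 1\{y=c\}$, $\mathbf 1\{y=c\}\phi'(x^\top w)v^\top x$ and $\mathbf 1\{y=c\}\phi''(x^\top w)(v^\top x)^2$ have subexponential norm $O(1)$. By Bernstein's inequality, each empirical mean is within $\zeta/4$ of its expectation, except with probability $2e^{-\Omega(n\zeta^2)}\le2e^{-\Omega(\iota^2d)}$.

Take a union bound over a $1/4$-net for $v$ and a $1/m$-net for $w$, which together have $e^{O(\iota d)}$ elements. Passing to all $v$ costs a factor of two. Passing to all $w$ costs an additive $O(d^{3/2}/m)=o(\zeta)$. ∎

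Lemma 9 is not enough, because $\zeta$ can be far larger than the initial signal $1/\sqrt d$. We restore independence with auxiliary trajectories, in the spirit of Chen et al. (2019).

A *control* is a sequence $q=(q_s)_{s<T}$ in $\mathbb R^k$ with $\|q_s\|\le\varepsilon$. Starting from $u_0$, consider

$$u_{s+1}=u_s+\alpha a\big(g_s^+\nabla_u\hat\Phi_+(q_s,u_s)-g_s^-\nabla_u\hat\Phi_-(q_s,u_s)\big)+e_s,\qquad \|e_s\|\le\alpha\zeta. \tag{11}$$

Write $u_t[q]$ for the solution with $e=0$.

**Lemma 10 (Controlled noise dynamics).** *Let $w_0$ be typical and assume the event of Lemma 9. For $t\le T$, every solution of (11) has $\|u_t-u_0\|\le\varepsilon$. Solutions for $(q,e)$ and $(q',e')$ satisfy*

$$\|u_t-u_t'\|\lesssim\sum_{s<t}\big(\alpha\|q_s-q_s'\|+\|e_s-e_s'\|\big).$$

*Proof.* On $\mathcal R$, (5) and Lemma 9 give $\nabla_u\hat\Phi_c=\nabla\Psi+O(\varepsilon^2)$. So one step moves $u$ by $O(\alpha)$, and two alternating steps move it by $O(\alpha\varepsilon^2)$. By induction, $\|u_t-u_0\|\lesssim\alpha+\iota\varepsilon^2=o(\varepsilon)$.

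For the second claim, subtract the two recursions. On $\mathcal R$ we have $\nabla_u^2\hat\Phi_c=\nabla^2\Psi(u_0)+O(\varepsilon)$ and $\|\nabla_p\nabla_u\hat\Phi_c\|\lesssim1$. Unroll the difference using Lemma 4 with $J_+=J_-$. ∎

We can now compare the empirical and population neurons.

**Lemma 11 (Empirical trajectory).** *Fix a typical $w_0$ and a sign $a$. With overwhelming probability, for all $t\le T$ and $i\le n$,*

$$\|\hat w_t-\bar w_t\|\lesssim\iota\zeta,\qquad |x_i^\top(\hat w_t-\bar w_t)|=o(\delta).$$

*Proof.* We work on the event of Lemma 9, intersected with the events introduced below.

**The norm bound.** The sequence $u_s[0]$ depends on the data only through $(y_i,z_i)_{i\le n}$. Given these, the $\xi_i$ are independent, bounded and centered. By Hoeffding's inequality, with overwhelming probability,

$$\|\nabla_p\hat\Phi_c(0,u_s[0])\|\le\iota/\sqrt n\le\zeta r_s\qquad\text{for both }c\text{ and all }s\le T. \tag{12}$$

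Assume inductively that $\|\hat p_s-\bar p_s\|\le r_s$ for $s<t$. For these $s$ we have $\|\hat p_s\|\lesssim r_s$ and $\hat u_s=u_s[\hat p]$. Lemma 10 then gives $\hat w_s\in\mathcal R$ and $\|\hat u_s-u_s[0]\|\lesssim r_s$.

The map $\nabla_p\hat\Phi_c-\nabla_p\Phi_c$ is $\zeta$-Lipschitz on $\mathcal R$, and $\nabla_p\Phi_c(0,\cdot)=0$. So (12) yields

$$\|\nabla_p\hat\Phi_c(\hat w_s)-\nabla_p\Phi_c(\hat w_s)\|\lesssim\zeta r_s.$$

The corresponding error in $\nabla_u$ is at most $\zeta$. Thus $\Delta_s=\hat w_s-\bar w_s$ satisfies Lemma 6 with $S\lesssim\alpha T\zeta\lesssim\iota\zeta$. We obtain

$$\|\hat p_t-\bar p_t\|\lesssim\iota^2\zeta r_t=o(r_t),\qquad \|\hat u_t-\bar u_t\|\lesssim\iota\zeta.$$

This closes the induction. It also proves the first claim, since $\iota r_T=o(1)$.

**The training inputs.** Let $\mathcal Q$ be the set of controls with entries in a fixed $1/m$-net of the $\varepsilon$-ball, so that $|\mathcal Q|\le e^{O(\iota T)}$. Define $u_t^{(i)}[q]$ in the same way as $u_t[q]$, but with the $i$-th summand deleted from $\hat\Phi_\pm$.

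The vector $v:=u_t^{(i)}[q]-\bar u_t$ is independent of $z_i$. Hence $|z_i^\top v|\le\iota\sqrt T\|v\|$, except with probability $2e^{-\iota^2T/2}$. With overwhelming probability, this holds for all $i$, $t$ and $q\in\mathcal Q$.

Choose $q\in\mathcal Q$ within $1/m$ of $\hat p$ at every step. Deleting one summand amounts to a forcing of size $O(\alpha\sqrt d/n)$ in (11). By Lemma 10 and $m\ge n$,

$$\|u_t^{(i)}[q]-\hat u_t\|\lesssim\iota\sqrt d/n.$$

It follows that $\|v\|\lesssim\iota\zeta$ and

$$|z_i^\top(\hat u_t-\bar u_t)|\lesssim\iota^2\zeta\sqrt T+\iota d/n\lesssim\iota^{7/2}\alpha^{5/2}\le\alpha^{1/48}\delta.$$

The signal coordinates contribute $O(\iota\zeta)=o(\delta)$. ∎

Let $\hat\theta_t$ be the solution of (2) with $g_{i,t}$ replaced by $g_t^{y_i}$. Its neurons are the $\hat w_t^{(j)}$. The next lemma shows that its output is nearly constant on each class.

**Lemma 12 (Network outputs).** *With overwhelming probability, all neurons are typical and satisfy Lemma 11, and there is a set $\mathcal X$ of labeled inputs with the following properties. It contains the training set, it has probability at least $1-e^{-1/\alpha}$, and*

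$$\big|f(x;\hat\theta_t)/\sqrt m-Y_t^y\big|\le\delta\qquad\text{for all }(x,y)\in\mathcal X\text{ and }1\le t\le T.$$

*Proof.* There are three sources of error.

First, $\hat b_t/\sqrt m=\alpha\sigma_t/2+O(\iota/\sqrt m+\alpha T\zeta)$, and this error is $o(\delta)$.

Second, let $\mathcal X$ consist of the training samples and all points of the support that satisfy

$$|z^\top(\hat u_t^{(j)}-\bar u_t^{(j)})|\le2\alpha^{-1/2}\|\hat u_t^{(j)}-\bar u_t^{(j)}\|\qquad\text{for all }j\text{ and }t\le T.$$

By Hoeffding's inequality, the complement has probability at most $2mTe^{-2/\alpha}\le e^{-1/\alpha}$. On $\mathcal X$, Lemma 11 gives $|x^\top(\hat w_t^{(j)}-\bar w_t^{(j)})|=o(\delta)$. Since $\phi$ is Lipschitz, we may replace $\hat w$ by $\bar w$ at a cost of $o(\delta)$.

Third, $\frac1m\sum_ja_j\phi(x^\top\bar w_t^{(j)})$ is an average of $m/2$ independent terms, one for each pair of neurons. Each term is $O(\iota\sqrt d)$ and has the mean (10). Apply Hoeffding's inequality for all $t\le T$ on a $1/m$-net of each class, which has size $2^dm^{O(1)}$. For typical neurons the average is $O(1)$-Lipschitz in $\xi$. So, with overwhelming probability, the deviation is uniformly $O(\iota d/\sqrt m)=O(\iota\alpha^3)=o(\delta)$. ∎

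### A.4 From the Alternating Dynamics to GD

*Proof of Theorem 1.* Assume the events of Lemmas 8 and 12. Put $B:=\sqrt m\,\delta$. Since $\alpha\ge d^{-1/6}\ge m^{-1/18}$, we have $B\ge m^{10/27}$. On $\mathcal X$,

$$(-1)^tf(x;\hat\theta_t)\ge2B\quad(1\le t<\tau),\qquad yf(x;\hat\theta_\tau)\ge2B. \tag{13}$$

**The EoS phase.** Let

$$D_t:=|b_t-\hat b_t|/\sqrt m+\max_j\|w_t^{(j)}-\hat w_t^{(j)}\|,$$

so that $D_1=0$. If $D_t\le1/m$, the two networks differ by $O(\sqrt{md}\,D_t)\le1$ on the support. If also $t<\tau$, then (13) gives $|g_{i,t}-g_t^{y_i}|\le e^{-B}$, and (2) gives

$$D_{t+1}\le(1+O(\alpha d))D_t+O(\alpha\sqrt d)\,e^{-B}\le d\,(D_t+e^{-B}).$$

We have $T\ln(2d)\lesssim\alpha^{-2}\le m^{1/9}$. By induction, $D_t\le(2d)^te^{-B}\le1/m$ for all $1\le t\le\tau$. So (13) holds for $\theta_t$ with $2B-1$ in place of $2B$.

For $1\le t<\tau$, one class is therefore misclassified by at least $B$. This class holds at least a third of the samples, so $L(\theta_t)\ge B/3\ge m^{1/3}$.

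**The stable phase.** On the support, $\|\nabla_\theta f\|^2+\|\nabla_\theta^2f\|\lesssim d$. If all training margins are at least $B$, then $f$ changes by $O(\eta de^{-B})$ along the next step. Since $T_{\max}\eta de^{-B}=o(1)$, induction shows that $f$ stays within $1$ of $f(\cdot;\theta_\tau)$ up to step $T_{\max}$, including on the segments between iterates.

So $yf\ge2B-2\ge B$ on $\mathcal X$ throughout. This gives the bounds on the loss and the test error. On these segments $\|\nabla^2L\|\lesssim de^{-B}<1/\eta$, so the loss is non-increasing by the descent lemma.

**Phase transition time.** We have $\tau\le T\lesssim\ln(d)/\alpha$. Conversely, $(1+\alpha\lambda)^\tau=d\rho_\tau^2\gtrsim d\alpha^{4/3}\ge d^{7/9}$, so $\tau\gtrsim\ln(d)/\alpha$.

**Feature learning.** The initial bound holds because all neurons are typical. Let $v$ be a unit eigenvector of $\mu A$ with eigenvalue $\pm\lambda$. With overwhelming probability, at least $m/8$ of the $m/2$ pairs have $|v^\top p_0|\ge1/\sqrt d$. One neuron in each such pair has $(I+\alpha a\mu A)v=(1+\alpha\lambda)v$. For this neuron, (7) gives

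$$\|\bar p_\tau\|\ge(1-O(\varepsilon\iota^2))\rho_\tau\gtrsim\alpha^{2/3}.$$

Its GD iterate is within $O(\iota\zeta)+1/m$ of $\bar w_\tau$, so $\|p_\tau\|\ge\alpha$. ∎

## Appendix B. Proof of Theorem 3

We keep the definitions of $\iota$, $\omega$, $g_0^\pm$, $n_c$, $\Phi_c$, $\hat\Phi_c$, $\Psi$ and typicality, and we again take $b_0>0$. The hypotheses imply $\iota^{12}\le d$. Let $Z_c$ be the matrix whose rows are the $z_i$ with $y_i=c$. Define

$$K(x,x'):=1+x^\top x'\;\mathbb E_0\big[\phi'(x^\top w_0)\phi'(x'^\top w_0)\big],\qquad \psi(z):=(z_lz_{l'})_{l<l'}\in\mathbb R^N,\quad N:=\tbinom d2.$$

### B.1 Initialization and Sample Bounds

The following event does not depend on $\eta$.

**Lemma 13 (The good event).** *With probability $1-O(1/\iota)$:*

- **(a)** *All neurons are typical, and $1/\iota\le b_0\le\iota$.*
- **(b)** *For both $c$, we have $n_c/n=1/2+O(\iota^{-2})$ and $\|Z_c\|\le\sqrt{n_c}+O(\sqrt d)$.*
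- **(c)** *For both $c$ and all $j$, we have $\|\nabla\hat\Phi_c(w_0^{(j)})-\nabla\Phi_c(w_0^{(j)})\|\lesssim\iota^{-2}$.*
- **(d)** *For all $x,x'$ in the support, $|\langle\nabla_\theta f(x;\theta_0),\nabla_\theta f(x';\theta_0)\rangle-K(x,x')|\le d^{-2}$.*
- **(e)** *For all $v\in\mathbb R^n$, we have $\|\sum_iv_i\psi(z_i)\|^2\ge d^2\|v\|^2/5$.*

*Proof.* Part (a) follows from Gaussian tail and density bounds. Part (b) is Hoeffding's inequality and the standard norm bound for a matrix of independent signs (Vershynin, 2012, Theorem 5.39). For (c), Hoeffding's inequality in each coordinate gives a deviation of $O(\iota\sqrt{d/n})=O(\iota^{-2})$. For (d), Hoeffding's inequality on a $1/m$-net of the support gives a deviation of $O(d\sqrt{d/m})$, and both kernels are $O(d)$-Lipschitz in $(\xi,\xi')$.

For (e) we use Vershynin (2012, Theorem 5.62). It states that if $\psi_1,\dots,\psi_n\in\mathbb R^N$, with $n\le N$, are independent, isotropic and of norm $\sqrt N$, then their Gram matrix $G$ satisfies

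$$\mathbb E\|G/N-I\|\lesssim\frac1N\Big(\ln n\cdot\mathbb E\max_i\sum_{i'\ne i}\langle\psi_i,\psi_{i'}\rangle^2\Big)^{1/2}.$$

Take $\psi_i=\psi(z_i)$. Then $\langle\psi_i,\psi_{i'}\rangle=((z_i^\top z_{i'})^2-d)/2$, so the expectation on the right is $O(nd^2\ln^2n)$. The bound is therefore $O(\sqrt{n\ln^3n}/d)=O(\iota^{-3/2})$. By Markov's inequality, $G\succeq(N/2)I$ with the required probability. ∎

We assume this event from now on. The next lemma isolates the quadratic part of the kernel.

**Lemma 14 (The kernel).** *The matrix $\mathbf K:=(K(x_i,x_{i'}))_{i,i'}$ satisfies $v^\top\mathbf Kv\gtrsim d\|v\|^2$ for all $v$. On the support,*

$$\frac{K(x',x)+K(x',-x)}2=1+\frac{\mu^2}d(x^\top x')^2+O\Big(\frac{(x^\top x')^2}{d^2}+\frac{(x^\top x')^4}{d^3}\Big).$$

*Proof.* Let $h_l(x)$ be the $l$-th orthonormal Hermite coefficient of $Z\mapsto\phi'(\|x\|Z/\sqrt d)$. Then $\sum_lh_l(x)^2\le\|\phi'\|_\infty^2$, and

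$$K(x,x')=1+\sum_{l\ge0}h_l(x)h_l(x')\frac{(x^\top x')^{l+1}}{(\|x\|\|x'\|)^l}.$$

Since $\|x\|^2=d+O(1)$, Gaussian integration by parts gives $h_1(x)=\mu+O(1/d)$. Averaging over $\pm x$ keeps only odd $l$, which gives the expansion.

Every term of the series is a positive semidefinite kernel. Keeping only $l=1$ and using Lemma 13(e),

$$v^\top\mathbf Kv\ge\Big\|\sum_i\frac{v_ih_1(x_i)}{\|x_i\|}x_ix_i^\top\Big\|_F^2\ge\Big\|\sum_i\frac{v_ih_1(x_i)}{\|x_i\|}\psi(z_i)\Big\|^2\gtrsim d\|v\|^2.\qquad∎$$

### B.2 Smaller Stepsizes Give Kernel Predictors

Define $v_{i,t}:=\frac\eta ny_i\sum_{s<t}g_{i,s}$ and $S_t:=\|v_t\|_1$. The next lemma is a version of the lazy training bound of Wu et al. (2024). We prove it by the perceptron argument of Novikoff (1962).

**Lemma 15 (Lazy training).** *If $\eta\le\sqrt m/d^6$ and $t\le T_{\max}$, then $S_t\le\sqrt m/d^4$, and on the support,*

$$f(x;\theta_t)=b_0+\sum_iv_{i,t}K(x_i,x)+O(S_t/d^2). \tag{14}$$

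*Proof.* We first show that the bound on $S_t$ implies (14). By (2), up to step $t$ each neuron stays within $O(S_t\sqrt{d/m})$ of its initial value. So for any two points $\theta,\theta'$ on the piecewise linear trajectory,

$$\langle\nabla_\theta f(x;\theta),\nabla_\theta f(x';\theta')\rangle=K(x,x')+O\big(d^2S_t/\sqrt m+d^{-2}\big).$$

If $S_t\le\sqrt m/d^4$, the error is $O(d^{-2})$. Applying the mean value theorem to each step then gives (14).

Now suppose that the bound, and hence (14), holds at all $s<t$. Put $\Lambda:=2m^{1/4}$ and $Q_s:=v_s^\top\mathbf Kv_s$. For every real $h$,

$$\frac h{1+e^h}\le\frac\Lambda{1+e^h}+\Lambda e^{-\Lambda}.$$

Apply this with $h=y_if(x_i;\theta_s)$. Using (14), $|K|\lesssim d$ and $S_{s+1}-S_s\le\eta$, we get

$$\begin{aligned}Q_{s+1}-Q_s&=\frac{2\eta}n\sum_ig_{i,s}y_i(\mathbf Kv_s)_i+(v_{s+1}-v_s)^\top\mathbf K(v_{s+1}-v_s)\\&\lesssim(S_{s+1}-S_s)\big(\Lambda+b_0+S_s/d^2+\eta d\big)+\eta\Lambda e^{-\Lambda}.\end{aligned}$$

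We have $\Lambda+b_0+\eta d\lesssim\sqrt m/d^5$ and $T_{\max}\eta\Lambda e^{-\Lambda}\le1$. Summing over $s<t$ and using Lemma 14,

$$\frac{\iota^6S_t^2}d\le\frac{dS_t^2}n\lesssim Q_t\lesssim S_t\Big(\frac{\sqrt m}{d^5}+\frac{S_t}{d^2}\Big)+1.$$

If $S_t>\sqrt m/d^4$, the right side is $O(S_t^2/d)$, which is a contradiction. ∎

For a predictor of the form (14), the sign of the even part is essentially determined by the noise.

**Lemma 16 (Kernel predictors fail).** *Suppose that $f(x)=b_0+\sum_iv_iK(x_i,x)+O(\|v\|_1/d^2)$ on the support. Then $\Pr(yf(x)\le0)\ge1/4-o(1)$, uniformly in $v$.*

*Proof.* If $v=0$, then $f$ is constant and the claim is clear. Otherwise define

$$f^{\rm e}(x):=\frac{f(x)+f(-x)}2,\qquad P(z):=\Big\langle\sum_iv_i\psi(z_i),\ \psi(z)\Big\rangle.$$

Expanding the square gives

$$\sum_iv_i(x_i^\top x)^2=d\sum_iv_i+2P(z)+2z^\top\sum_iv_i(\xi_i^\top\xi)z_i+\sum_iv_i(\xi_i^\top\xi)^2.$$

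By Lemma 13(b) and $\|v\|_1\le\sqrt n\|v\|$, the last two terms have expected absolute value $O(\sqrt n\|v\|)$. The remainder in Lemma 14 has expectation $O(1/d)$ over $x$. So, for some number $b'$,

$$f^{\rm e}(x)=\frac{2\mu^2}d\big(b'+P(z)+R(x)\big),\qquad \mathbb E|R|\lesssim\sqrt n\|v\|.$$

By Lemma 13(e), $\nu^2:=\mathrm{Var}\,P\ge d^2\|v\|^2/5$. Hence $\mathbb E|R|\lesssim\nu\iota^{-3}$, and $|R|<\nu/\iota$ with probability $1-o(1)$.

The *influence* of coordinate $l$ is the sum of the squared coefficients of the monomials of $P$ that contain it. It is at most

$$\Big\|\sum_iv_iz_{i,l}z_i\Big\|^2\lesssim n\|v\|^2\lesssim\iota^{-6}\nu^2.$$

We use the following consequence of the invariance principle (Mossel et al., 2010, Theorem 2.1) and Gaussian anti-concentration (Carbery and Wright, 2001, Theorem 8). If a multilinear quadratic $P$ in uniform signs has variance $\nu^2$ and all influences at most $\chi\nu^2$, then

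$$\sup_{b'}\Pr\big(|b'+P|\le h\nu\big)\lesssim h^{1/2}+\chi^{1/16}\qquad\text{for all }h>0.$$

Take $h=1/\iota$. With probability $1-o(1)$, $f^{\rm e}(x)$ then has the sign of $b'+P(z)$, which is independent of $y$. Thus $\Pr(yf^{\rm e}(x)\le0)\ge1/2-o(1)$.

On this event, $f$ errs at $(x,y)$ or at $(-x,y)$. These two pairs have the same law, which gives the claim. ∎

### B.3 Monotonicity Bounds the Stepsize

It remains to show that a large stepsize raises the loss at the first step.

**Lemma 17 (The first step).** *If $L(\theta_1)\le L(\theta_0)$, then $\eta\lesssim\iota^2$.*

*Proof.* Averaging over the $l$-th coordinate of $z$ gives

$$2\,\partial_l\Psi(u)=u_l\,\mathbb E\phi''(z^\top u)+O(u_l^2).$$

Hence $\|\nabla\Psi(u_0)\|=|\mu|/2+O(\iota/\sqrt d)$ for typical $w_0$.

At the first step, neuron $j$ moves by $\eta a_jG_j/\sqrt m$, where $G_j:=(g_0^+\nabla\hat\Phi_+-g_0^-\nabla\hat\Phi_-)(w_0^{(j)})$. By (5) and Lemma 13(c), the signal part of $G_j$ has norm $O(\iota^{-2})$, and its noise part has norm $\omega|\mu|/2+O(\iota^{-2})$. By Lemma 13(b) and the Cauchy–Schwarz inequality,

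$$\frac1{n_+}\sum_{i:y_i=1}|x_i^\top G_j|\le\frac{\omega|\mu|}2+O(\iota^{-2}).$$

The paired initialization gives $|f(x;\theta_1)-b_1|\le\eta\|\phi'\|_\infty\cdot\frac1m\sum_j|x^\top G_j|$. Also $b_1=b_0-\eta\omega/2+O(\eta\iota^{-2})$. Therefore

$$\frac1{n_+}\sum_{i:y_i=1}\big(-f(x_i;\theta_1)\big)\ge\frac{\eta\omega}2\big(1-|\mu|\,\|\phi'\|_\infty\big)-O(\eta\iota^{-2})-\iota.$$

The left side is at most $3L(\theta_1)$, because $\ln(1+e^{-h})\ge-h$ and $n_+\ge n/3$. By assumption, $3L(\theta_1)\le3L(\theta_0)\le3(1+\iota)$. Since $\omega\gtrsim1/\iota$, Assumption 2A gives $\eta/\iota\lesssim\iota$. ∎

*Proof of Theorem 3.* Assume the event of Lemma 13. The first claim is Lemma 17. The second follows from Lemmas 15 and 16.

For the third, apply Lemma 15 with $t=m^2$. It gives

$$\frac1t\sum_{s<t}\frac1n\sum_ig_{i,s}=\frac{S_t}{\eta t}\le m^{-1/2}<\frac1{2n}.$$

So at some step $s<m^2$, every $g_{i,s}$ is below $1/2$. At that step every training margin is positive. ∎
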